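# THE STARTING RATIO AND THE LEAST NUMBER OF STEPS WITH BOUNDED PRODUCTS FOR CSIZMADIA-TYPE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we consider linear complementarity problems whose matrix is lower triangular, with ones on the diagonal and a constant $c$ below it. We study the least number of feasible straight-line steps from the central point $(\rho\mathbf e,\mathbf e)$ to an approximate solution, when no product $x_is_i$ may exceed a fixed multiple of its initial value. This restriction is met by the predictor-corrector algorithm of Illés, Rigó and Török, and by their implementation with $\varphi(t)=t^2-t+\sqrt t$. For Csizmadia's matrix, where $c=-1$, the least number is $n-\log_2\rho+O(1)$ if $\rho$ lies between a constant and $2^n$. For each integer $c\ge3$, we give two-sided bounds in terms of $n$ and $\rho$. For $c=3$ the handicap has the same order as for $c=-1$, but the maximum of the least number over $\rho\ge2$ is $\Theta(\lambda^nn^{-4/3})$, where $\lambda$ is the golden ratio. The worst ratios have order $n^{1.92\ldots}$. We also prove lower bounds for random starting points from one of the boxes used in the experiments of these authors.

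**Keywords.** Csizmadia matrix; Interior-point algorithm; Linear complementarity problems; Lower bounds; Predictor-corrector.

**2020 Mathematics Subject Classification.** 90C33, 90C51, 37E05.

## 1. Introduction

The known complexity bounds of interior-point algorithms (IPAs) for $P_*(\kappa)$-linear complementarity problems (LCPs) depend on the handicap of the matrix. Kojima et al. [14] obtained a bound that is linear in $\kappa$. Recently, Ma, Végh and Vladu [15] reduced this dependence to $\sqrt{1+\kappa}$ and raised the prospect of a logarithmic one. E.-Nagy and Végh [10] combined an IPA with rescalings that lower the handicap. The standard example of exponential handicap is Csizmadia's matrix, see [6, 8].

Darvay [4] derived search directions by the algebraically equivalent transformation (AET) technique, which was applied to predictor-corrector (PC) IPAs for $P_*(\kappa)$-LCPs in [5]. Illés, Rigó and Török [13] analysed a PC IPA with the AET function $\varphi(t)=t^2-t+\sqrt t$. Following E.-Nagy and Varga [9], they tested it on Csizmadia's matrix from various starting points. In their tables, the AET function changes the iteration count much less than the ratio of $\mathbf x^0$ to $\mathbf s^0$ does. For $n=100$, the average count rises from $4.45$ to $377.7$ as this ratio grows. They ask which AET functions would give better results. Their implementation enforces no neighbourhood of the central path, so a lower bound that applies to it cannot assume one.

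Lower bounds on the number of straight-line steps are well known in linear programming. Deza et al. [7] use exponentially many redundant constraints, and Allamigeon et al. [1, 3] use coefficients of exponential encoding length. Such bounds cannot be superpolynomial in the input length. The least number of segments was developed into a complexity measure in [2]. For pivot algorithms, Murty [18] obtained exponential bounds from the triangular matrix with off-diagonal entries $2$.

In this paper, we determine how the least number of steps depends on the starting ratio $\rho=x_i^0/s_i^0$. We allow all feasible polygonal paths from the given starting point on which every product $x_is_i$ is at most $B$ times the largest initial product. Let $M_c$ be the unit lower triangular matrix with all entries below the diagonal equal to $c$.

For Csizmadia's matrix $M_{-1}$ and $100B\le\rho\le2^n$, we find the least number of steps up to an additive constant. For integers $c\ge3$ and $B\ge c$, one step suffices if $\rho\le B/c^2$. If instead $\rho/B$ exceeds a constant and $m=n-\log_{c-1}\rho\ge0$, then the least number is
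$$\lambda^m\exp\big(-\Theta(m(B/\rho)^\beta)\big),$$
up to constant factors and an additive term $n$. Here $\lambda\in(1,2)$ and $\beta>0$ are explicit functions of $c$. Thus the difficulty is not monotone in the starting ratio. For fixed $B$ and $c$, its maximum over $\rho\ge2$ is $\Theta(\lambda^nn^{-4/c})$, and this maximum is attained at ratios of order $n^{1/\beta}$.

The lower bounds do not cover infeasible methods, curved steps, or methods that rescale or restart the problem. The upper bounds come from explicit paths, which we do not claim to be runs of a Newton method.

The proofs adapt tools of one-dimensional dynamics. These are the counting of monotone pieces [17], Hofbauer's diagram of intervals [12], truncated tent maps [16], and the counting of words that avoid a pattern [11].

Section 2 introduces the problems. In Section 3, we show that the PC IPAs of [13] produce paths with bounded products. These paths are analysed in Section 4, and the main theorems are given in Section 5. Section 6 treats the random test problems of [13], and Section 7 lists open questions.

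## 2. Preliminaries

### 2.1. Linear complementarity problems and $P_*(\kappa)$-matrices

Given $M\in\mathbb R^{n\times n}$ and $\mathbf q\in\mathbb R^n$, let
$$\mathscr F=\{(\mathbf x,\mathbf s):\ -M\mathbf x+\mathbf s=\mathbf q,\ \ \mathbf x,\mathbf s\ge\mathbf 0\},$$
and let $\mathscr F^+$ consist of its positive points. The LCP asks for a point of $\mathscr F$ with $\mathbf{xs}=\mathbf 0$. Operations on vectors are componentwise, and $\mathbf e$ is the all-one vector. For a real number $t$, we write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$.

The matrix $M$ is a $P_*(\kappa)$-matrix if
$$\sum_i\big(x_i(M\mathbf x)_i\big)^-\le(1+4\kappa)\sum_i\big(x_i(M\mathbf x)_i\big)^+\qquad\text{for all }\mathbf x\in\mathbb R^n.$$
The least such $\kappa\ge0$ is the handicap $\hat\kappa(M)$.

### 2.2. Algebraically equivalent transformation technique

An AET function $\varphi$ is continuously differentiable with $\varphi'>0$. For $(\mathbf x,\mathbf s)\in\mathscr F^+$ and $\mu>0$, put $\mathbf v=\sqrt{\mathbf{xs}/\mu}$. The directions used in [13] solve
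$$-M\Delta\mathbf x+\Delta\mathbf s=\mathbf 0,\qquad \mathbf s\Delta\mathbf x+\mathbf x\Delta\mathbf s=\mu\mathbf v\mathbf p.\tag{2.1}$$
The predictor takes $\mathbf p=-\mathbf v/2$, and the corrector takes
$$\mathbf p=\mathbf p_\varphi=\frac{\varphi(\mathbf e)-\varphi(\mathbf v^2)}{\mathbf v\varphi'(\mathbf v^2)}.$$
The proximity measure is $\delta=\|\mathbf p_\varphi\|/2$.

### 2.3. Csizmadia-type problems

Throughout the paper, $c=-1$ or $c\ge3$ is an integer, and
$$M_c=\begin{pmatrix}1&0&\cdots&0\\ c&1&\cdots&0\\ \vdots&\ddots&\ddots&\vdots\\ c&\cdots&c&1\end{pmatrix}.$$
It is known that $1+4\hat\kappa(M_{-1})=4^{n-3}$ for $n\ge4$, see [8]. The first lemma shows that the handicap of $M_3$ has the same order.

**Lemma 2.1.** *For $n\ge2$, we have $9\cdot4^{n-3}\le1+4\hat\kappa(M_3)\le4^{n-1}$.*

*Proof.* Let $\xi_i=x_1+\dots+x_i$ and $\xi_0=0$. Then
$$\pi_i:=x_i(M_3\mathbf x)_i=(\xi_i-\xi_{i-1})(\xi_i+2\xi_{i-1})=\big(\xi_i+\tfrac12\xi_{i-1}\big)^2-\tfrac94\xi_{i-1}^2.$$
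The choice $\xi_i=(-2)^{i-1}$ for $1\le i<n$ and $\xi_n=-\xi_{n-1}/2$ gives $\boldsymbol\pi=(1,0,\dots,0,-9\cdot4^{n-3})$. This proves the lower bound.

For arbitrary $\mathbf x$, we have $|\xi_i|\le2|\xi_{i-1}|+\sqrt{\pi_i^+}$. The Cauchy–Schwarz inequality gives $\xi_i^2\le\frac{4^i}3\sum_j\pi_j^+$. Hence $\sum_i\pi_i^-\le\frac94\sum_{i<n}\xi_i^2\le4^{n-1}\sum_j\pi_j^+$. □

As in [13], we choose a positive starting point $(\mathbf x^0,\mathbf s^0)$ and set $\mathbf q=\mathbf s^0-M_c\mathbf x^0$. We use the notation
$$y_0=0,\qquad y_i=\sum_{j\le i}(x_j-x_j^0),\qquad u_i=s_i-x_i,\qquad r_i=\min\{x_i,s_i\}.$$
On $\mathscr F$, we have
$$x_i=x_i^0+y_i-y_{i-1},\qquad s_i=s_i^0+y_i+(c-1)y_{i-1},\qquad u_i=s_i^0-x_i^0+cy_{i-1},\tag{2.2}$$
and
$$x_i=r_i+u_i^-,\qquad s_i=r_i+u_i^+,\qquad x_is_i=r_i(r_i+|u_i|)\ge r_i^2.\tag{2.3}$$

The *problem with starting ratio* $\rho>0$ is given by $\mathbf x^0=\rho\mathbf e$ and $\mathbf s^0=\mathbf e$. A common scaling of $\mathbf x,\mathbf s,\mathbf q$ changes none of our counts. We therefore work with
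$$\mathbf x^0=\mathbf e,\qquad\mathbf s^0=\nu\mathbf e,\qquad\nu=1/\rho.$$
For this problem, the linear constraints are equivalent to
$$u_1=\nu-1,\qquad u_{i+1}=u_i+c(x_i-1).\tag{2.4}$$
We use (2.4) with $i=n$ as the definition of $u_{n+1}$. Finally, let
$$a=|c-1|,\qquad m=n-\log_a\rho.$$

## 3. Predictor-corrector algorithms and paths with bounded products

A *path with $N$ steps* is a continuous map from $[0,N]$ to $\mathscr F$ that starts at $(\mathbf x^0,\mathbf s^0)$ and is affine between consecutive integers. Its points at integer times are its *vertices*. Put $W^0=\max_ix_i^0s_i^0$. For $B\ge1$, the path is *$B$-bounded* if $x_is_i\le BW^0$ holds for all $i$ at all of its points.

### 3.1. Corrector and predictor steps

Consider a feasible step of length $\alpha$ along a solution of (2.1). For $0\le t\le\alpha$, the numbers $1+t\Delta x_i/x_i$ and $1+t\Delta s_i/s_i$ are nonnegative, and their sum is $2+tp_i/v_i$. The inequality of arithmetic and geometric means gives
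$$\sqrt{(x_i+t\Delta x_i)(s_i+t\Delta s_i)/\mu}\le v_i+tp_i/2.$$
Thus a predictor step increases no product.

In a corrector step, we have $p_i\le0$ whenever $v_i\ge1$. If $\bar p\ge0$ and $p_i\le\bar p$, then the $i$-th product stays at most
$$\max\{x_is_i,\ (1+\alpha\bar p/2)^2\mu\}.\tag{3.1}$$

### 3.2. The algorithms

Algorithm 1 of [13] alternates full corrector steps with predictor steps, while $\mu$ decreases from $(\mathbf x^0)^T\mathbf s^0/n$. Algorithm 2 of [13] is the implemented version. Each of its iterations sets $\mu$ to $0.001$ times the current average product. It then takes a predictor and a corrector step, whose lengths come from a ratio test and are at most $3$. We consider both algorithms in exact arithmetic.

**Lemma 3.1.** *The following statements hold.*

i. *For any AET function and any update parameter, the path of Algorithm 1 is $(1+\tau)^2$-bounded as long as the iterates are strictly feasible and $\delta\le\tau$ holds before each corrector step.*

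ii. *The path of Algorithm 2 is $1$-bounded for every AET function such that $(\mathbf p_\varphi)_i\le20$ whenever $v_i<1$. This includes $\varphi(t)=t^2-t+\sqrt t$ and $\varphi(t)=\sqrt t$.*

iii. *A path on which $\mathbf x^T\mathbf s$ never exceeds its initial value is $n$-bounded.*

*Proof.* For i, use (3.1) with $\alpha=1$, $\bar p=2\tau$ and $\mu\le W^0$.

For ii, use (3.1), induction and $0.001\cdot31^2<1$. On $(0,1)$, the coordinate functions of $\mathbf p_\varphi$ for the two examples satisfy
$$\frac{2(1-t+t^2-t^4)}{4t^3-2t+1}\le\frac2{0.45}<5\qquad\text{and}\qquad2(1-t)\le2.$$

Statement iii follows from $x_is_i\le\mathbf x^T\mathbf s\le nW^0$. □

Statement ii does not cover the two other variants tested in [13], which use $\varphi(t)=t$ and a kernel function.

For the problem with starting ratio $\rho$, call a point of $\mathscr F$ *accurate* if $x_is_i\le W^0/(4|c|)$ for all $i$. We define
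$$N_c(n,\rho,B)=\text{the least number of steps of a $B$-bounded path that ends at an accurate point.}$$
The paths in our upper bounds end at the exact solution. Hence all bounds on $N_c$ remain valid for every stricter stopping criterion.

## 4. Analysis of the paths

Let $f$ be an affine function of $(\mathbf x,\mathbf s)$, and let $f_1<f_2$. A *sweep* of $f$ over $[f_1,f_2]$ is a closed time interval such that $f\le f_1$ at one endpoint and $f\ge f_2$ at the other. The first lemma converts sweeps into steps.

**Lemma 4.1.** *If a path contains $K$ sweeps of $f$ over $[f_1,f_2]$ with disjoint interiors, then it has at least $K$ steps.*

*Proof.* Choose a value in $(f_1,f_2)$ that $f$ takes at no vertex. It is attained at most once in each step, and at least once in the interior of each sweep. □

The next lemma shows that $u_k$ must change sign for some small index $k$.

**Lemma 4.2.** *Consider the problem with starting ratio $\rho\ge100$, and let $m\ge4$. At every accurate point, $u_k\ge0$ holds for some $k\le\log_a\rho+4$.*

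*Proof.* Suppose that $\zeta_i:=u_i+1<1$ for all $i\le\log_a\rho+4$. For these indices, (2.3) and (2.4) give
$$\zeta_1=\nu,\qquad\zeta_{i+1}=(1-c)\zeta_i+cr_i,\qquad0\le r_i\le0.1.$$
If $|\zeta_i|\le1/2$, then $x_i\ge1/2$, so accuracy gives $|c|r_i\le\nu/2$. Since $a\ge2$, induction yields
$$|\zeta_i|\ge(a^{i-1}+1)\nu/2$$
as long as $|\zeta_1|,\dots,|\zeta_{i-1}|\le1/2$. For $c=-1$, it also yields $\zeta_i>0$. Hence there is a first index $i$ with $|\zeta_i|>1/2$, and $i\le\log_a\rho+2$.

If $c=-1$, then $\zeta_{i+1}>0.9$ and $\zeta_{i+2}>1.7$, a contradiction.

If $c\ge3$ and $\zeta_i>1/2$, then $\zeta_{i+1}<-a/2+c/10<-1/2$. So for $c\ge3$ we have $\zeta_j<-1/2$ with $j=i$ or $j=i+1$. Then $\zeta_{j+1}>a/2\ge1$, again a contradiction. □

The following two lemmas allow nonconstant starting points. They concern paths for which
$$\mathbf x^0\in[0.99,1.1]^n,\qquad\mathbf s^0\in(0,0.01]^n,\qquad x_is_i\le0.011\ \text{ at all points and for all } i.\tag{4.1}$$
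By (2.3), we then have $r_i<0.105$.

**Lemma 4.3.** *Let $c=-1$ and assume (4.1). If $u_k\ge0$ at the last point of the path, then the path has at least $n-k+1$ steps.*

*Proof.* From (2.2) and (2.3), we obtain
$$u_{i+1}=u_i-x_i+2x_i^0-x_{i+1}^0+s_{i+1}^0-s_i^0\ge u_i-u_i^--0.105+0.87.$$
Therefore, at every point of the path,
$$u_i>-0.22\quad\Longrightarrow\quad u_j>0.22\ \text{ for all }j>i.\tag{4.2}$$

Fix $j>k$. We have $u_j\le-0.98$ at the first point and $u_j>0.22$ at the last one. No step can lead from $u_j\le-0.22$ to $u_j\ge0.22$, because at its midpoint we would have $x_js_j\ge0.11^2>0.011$. Thus some intermediate vertex satisfies $|u_j|<0.22$. By (4.2), these $n-k$ vertices are distinct. □

**Lemma 4.4.** *Let $c=3$ and assume (4.1). If $u_k\ge0$ at the last point of the path, then the path has at least $2^{\lfloor(n-k)/2\rfloor-2}$ steps.*

*Proof.* We may assume $n\ge k+4$. By (2.2), the following facts hold along the path.

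(a) We have $y_i\ge-2y_{i-1}-0.01$ and $y_i\ge y_{i-1}-1.1$.

(b) If $s_i=2x_i$, then $3y_i=2x_i+s_i-2x_i^0-s_i^0\le4\sqrt{0.0055}-1.98$, so $y_i\le-0.561$.

(c) If $|y_{i-1}|\le0.012$, then $u_i\le-0.944$, so $s_i<0.012$ and $s_i<2x_i$.

(d) If $y_{i-1}\ge1$, then $u_i\ge1.9$, so $s_i>2x_i$.

Let $Y=[-0.561,0.012]$. We claim that a sweep of $y_i$ over $Y$ contains two sweeps of $y_{i+2}$ over $Y$ with disjoint interiors.

The given sweep contains times with $y_i=-0.561$ and $y_i=0.012$. At the former, (a) gives $y_{i+1}\ge1.112$. At the latter, (c) gives $y_{i+1}=s_{i+1}-s^0_{i+1}-0.024\le-0.012$. Hence there is a subinterval at whose endpoints $y_{i+1}$ equals $-0.012$ and $1.112$. By (a), $y_{i+2}\ge0.012$ at both endpoints. By (c) and (d), $s_{i+2}=2x_{i+2}$ at some time between them, and there $y_{i+2}\le-0.561$ by (b). This proves the claim.

It remains to find a first sweep. At the start, $s_i<x_i$ for all $i$. So there is a time with $s_k=x_k$. At that time $3y_k\le3\cdot0.105-1.98$, hence $y_{k+1}\ge1.1$ and $s_{k+2}>2x_{k+2}$.

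Consequently, $s_{k+2}=2x_{k+2}$ at some time. There, (b), (a) and (d) give $y_{k+3}\ge1.112$, $y_{k+4}\ge0.012$ and $s_{k+4}>2x_{k+4}$. At an earlier time $s_{k+4}=2x_{k+4}$, and then $y_{k+4}\le-0.561$. This is a sweep of $y_{k+4}$ over $Y$.

We apply the claim $\lfloor(n-k-4)/2\rfloor$ times and use Lemma 4.1. □

In the rest of this section, $c\ge3$, $a=c-1$, and the problem has starting ratio $\rho$. Let $z_i=u_i/c$. By (2.3) and (2.4),
$$z_1=\frac{\nu-1}c,\qquad z_{i+1}=g(z_i)+r_i,\qquad\text{where }\ g(z)=\max\{z-1,\,-az-1\}.\tag{4.3}$$
Conversely, every $\mathbf r\ge\mathbf 0$ determines a point of $\mathscr F$ through (4.3) and (2.3). The map $g$ has its minimum $-1$ at $0$, and its fixed point is $-1/c$.

Let $\lambda$ be the positive solution of $\lambda^{-1}+\dots+\lambda^{-a}=1$. Then $(1+\sqrt5)/2\le\lambda<2$. We put
$$\gamma=\log_a\lambda,\qquad\beta=\frac{c\gamma}4,\qquad\eta=\sqrt{B/\rho}.\tag{4.4}$$
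On a $B$-bounded path, we have $0\le r_i\le\eta$. For every $J$,
$$\lambda^{-cJ}=(a^{-2J})^{2\beta}.\tag{4.5}$$
We also use the weights $\omega_j=\lambda^{-1}+\dots+\lambda^{-(j+1)}$ for $0\le j\le a-1$, together with $\omega_{-1}=0$. They satisfy
$$\tfrac12\le\omega_j\le\omega_{a-1}=1,\qquad\lambda\omega_j=1+\omega_{j-1}\qquad(0\le j\le a-1).\tag{4.6}$$
The letter $C$ denotes positive constants that depend only on $c$.

The next lemma is the main lower bound.

**Lemma 4.5.** *If $B\ge1$ and $64a^{12}B\le\rho\le a^n$, then*
$$N_c(n,\rho,B)\ge\frac1{128}\,\lambda^m\exp\big(-Cm(B/\rho)^\beta\big).$$

*Proof.* At least one step is needed, so we may assume $m\ge6$. Fix a $B$-bounded path that ends at an accurate point.

Let $J$ be the largest integer with $8a^{2J+2}\eta\le1$. The assumption on $\rho$ gives $J\ge2$. Define $d_0=a\eta$ and $d_{l+1}=a(ad_l+\eta)$. Then $d_l\le\frac43a^{2l+1}\eta$, so
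$$d_l\le ad_l+\eta\le2a^{2l+2}\eta\le\tfrac14\qquad(0\le l\le J).$$
For $0\le j\le a-1$ and $l\ge0$, consider the intervals
$$X(j,l)=[-1+\eta,\ j-d_l],\qquad Z(l)=[-1+ad_l+\eta,\ a-1-d_0].$$
Those with $l\le J$ contain $[-3/4,-1/4]$.

By (4.3), we have the implications
$$z_i\le-1+d\ \Rightarrow\ z_{i+1}\ge a-1-ad,\qquad z_i\ge j-d\ \Rightarrow\ z_{i+1}\ge j-1-d,$$
$$z_i=-d\le0\ \Rightarrow\ z_{i+1}\le-1+ad+\eta.$$
Let $l\le J$. We split a sweep of $z_i$ over $Z(l)$, or over $X(j,l)$ with $j\ge1$, at a zero of $z_i$. In a sweep over $X(0,l)$, we move the upper endpoint to a time with $z_i=-d_l$. This produces sweeps of $z_{i+1}$ according to the rules
$$\begin{aligned}X(j,l)&\to X(a-1,0),\ X(j-1,l)\qquad(j\ge1),\\ X(0,l)&\to Z(l),\\ Z(l)&\to X(a-1,l+1),\ X(a-2,0).\end{aligned}\tag{4.7}$$

We now find a first sweep. All $z_i$ are negative at the start. By Lemma 4.2, there are an index $k\le\log_a\rho+4$ and a time with $z_k=0$. At that time,
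$$z_{k+1}\le-1+\eta,\qquad z_{k+2}\ge a-1-d_0>0,\qquad z_{k+3}\ge a-2-d_0.$$
At an earlier time $z_{k+2}=0$, and there $z_{k+3}\le-1+\eta$. This gives a sweep of $z_{k+3}$ over $X(a-2,0)$.

Starting from this sweep, we apply (4.7) repeatedly and discard every sweep of type $X(a-1,J+1)$. For each $i$, the retained sweeps of $z_i$ have disjoint interiors. Give type $X(j,l)$ the weight $\omega_j$ and type $Z(l)$ the weight $1$. Let $T_i$ be the total weight of the retained sweeps of $z_i$, with $T_i=0$ for $i<k+3$.

By (4.6), each rule multiplies the weight by $\lambda$. The only loss is a weight of $1$ for each sweep of type $Z(J)$. Put $b=cJ+1$. By (4.7), a sweep of $z_i$ of type $Z(J)$ descends from a sweep of $z_{i-b}$ of type $X(0,0)$, and the latter has only one such descendant. Since $\omega_0=1/\lambda$, we obtain
$$T_{i+1}\ge\lambda(T_i-T_{i-b}).\tag{4.8}$$

Let $\Lambda=\lambda(1-2\lambda^{-b})$. From $b\ge7$ we get $b\lambda^{-b}\le1/4$, so Bernoulli's inequality gives $\Lambda^b\ge\lambda^b/2$. It follows by induction that $T_{i+1}\ge\Lambda T_i$. Indeed, the earlier inequalities give $T_{i-b}\le\Lambda^{-b}T_i\le2\lambda^{-b}T_i$, and then (4.8) gives the next one.

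All weights lie in $[1/2,1]$, and $1<\Lambda<2$. By Lemma 4.1, the number of steps is at least
$$T_{n+1}\ge\tfrac12\Lambda^{n-k-2}\ge\tfrac12\Lambda^{m-6}\ge\tfrac1{128}\lambda^m\exp(-4m\lambda^{-b}).$$
The maximality of $J$ gives $a^{-2J}<8a^4\eta$. By (4.5), $\lambda^{-b}\le(8a^4)^{2\beta}(B/\rho)^\beta$, which completes the proof. □

For the upper bound, we use the permitted products to flatten the minimum of $g$. Assume $\rho\ge B$, and put
$$h=\frac\eta{4c},\qquad G(z)=\max\{g(z),\,-1+h\},\qquad I=[-1,a-1].$$
The map $G$ sends $I$ into itself. It is constant on the *plateau* $[-h/a,h]$ and equals $g$ elsewhere. Let $P_k$ be the number of affine pieces of $z\mapsto(G(z),\dots,G^k(z))$ on $I$, where $G^k$ is the $k$-th iterate and $P_0=1$.

The following lemma measures how much the plateau slows the growth of $P_k$.

**Lemma 4.6.** *There is a number $\Lambda$ with $1.2\le\Lambda\le\lambda\exp(-(B/\rho)^\beta/C)$ such that $P_k\le C\Lambda^k$ for all $k\ge0$.*

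*Proof.* Code an orbit segment that avoids the plateau by a word. We write $\mathsf L$ for a point to the left of the plateau and $\mathsf R$ for a point to its right. The word $\mathsf R^a$ cannot occur, because $z\le a-1$ and each letter $\mathsf R$ lowers $z$ by one.

Let $J\ge1$ be the least integer with $a^{2J}h\ge1$, and let
$$w=(\mathsf R^{a-1}\mathsf{LL})^J\,\mathsf R^{a-1}.$$
One block $\mathsf R^{a-1}\mathsf{LL}$ multiplies $a-1-z$ by $a^2$. Every $z\in G^2(I)$ satisfies $a-1-z\ge ah$. After $J$ blocks, such a point would be at most $-1$, so it could not have the letter $\mathsf R$. Call a word *good* if it contains neither $\mathsf R^a$ nor $w$. We have shown that every code becomes good when its first two letters are removed.

Next, we count the good words. Give the weight $\omega_{a-1-t}$ to a word that ends in exactly $t$ letters $\mathsf R$. Let $A_j$ be the total weight of the good words of length $j$, so that $A_0=1$. By (4.6), the two one-letter extensions of a good word together have $\lambda$ times its weight. Hence $A_{j+1}\le\lambda A_j$.

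Put $b=c(J+1)$. For a good word $w'$ of length $j-b$, consider $w'\,\mathsf{LLL}\,w$, which has length $j+1$ and does not contain $\mathsf R^a$. The word $w$ starts and ends with $\mathsf R$ and does not contain $\mathsf{LLL}$. Therefore it occurs in $w'\,\mathsf{LLL}\,w$ only at the end. So $w'\,\mathsf{LLL}\,w$ is a one-letter extension of a good word, it is not good, and its weight is at least $1/2$. For $j\ge b$, this gives
$$A_{j+1}\le\lambda A_j-\tfrac12A_{j-b}\le\lambda A_j-\tfrac12\lambda^{-b}A_j\le\Lambda A_j,\qquad\text{where }\ \Lambda=\lambda\big(1-\tfrac14\lambda^{-b}\big).$$
Since $b\lambda^{-b}\le1$, we have $\lambda^b\le2\Lambda^b$. Thus $A_j\le2\Lambda^j$ for all $j$, and there are at most $4\Lambda^j$ good words of length $j$.

If $z,\dots,G^{k-1}(z)$ avoid the plateau, or first meet it in its interior, then $G,\dots,G^k$ are affine near $z$. So the orbit of a breakpoint first meets the plateau at one of its two endpoints, after some number $j<k$ of iterations. This endpoint and the code of length $j$ determine the breakpoint, because both branches of $g$ are injective. Hence
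$$P_k\le1+\sum_{j<k}2\cdot4\cdot4\Lambda^j\le C\Lambda^k,$$
where we used $\Lambda\ge\frac34\lambda\ge1.2$.

Finally, the minimality of $J$ and (4.5) give $\lambda^{-b}\ge\lambda^{-c}(h/a^2)^{2\beta}\ge(B/\rho)^\beta/C$. This is the required upper bound on $\Lambda$. □

We can now construct a short path.

**Lemma 4.7.** *If $B\ge1$ and $\rho\ge\max\{2,B\}$, then some $B$-bounded path reaches the solution in at most*
$$n+C\lambda^{m^+}\exp\big(-m^+(B/\rho)^\beta/C\big)$$
*steps.*

*Proof.* We describe the path by the vector $\mathbf r$ in (4.3). Say that coordinate $j$ *follows* $G$ if $r_j=G(z_j)-g(z_j)$, that is, if $z_{j+1}=G(z_j)$. The product of such a coordinate vanishes outside the plateau. On the plateau, $r_j\le h$ and $r_j+c|z_j|\le ch$, so the product is at most $ch^2\le B\nu$.

Since $x_j=z_{j+1}-z_j+1$ and $s_j=x_j+cz_j$, a motion that is affine in $z_1,\dots,z_{n+1}$ is a single step.

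Let $n_0=\lfloor\log_a(\rho/2)\rfloor$. The interval $|z+1/c|\le1/(2c)$ misses the plateau, and on it
$$G(z)+1/c=-a(z+1/c).\tag{4.9}$$
At the start, $z_j=z_1$ lies in this interval and $r_j=\nu$, for all $j$.

*First phase.* For $i=n,n-1,\dots,1$, we lower $r_i$ from $\nu$ to $0$. The coordinates before $i$ are fixed, and those after $i$ follow $G$. At the end of this move, coordinate $i$ also follows $G$, so consecutive moves fit together.

During the move, $z_{i+1}$ runs monotonically through a subinterval of $I$ on which $|z+1/c|\le a\nu/c$. By (4.9), the first $n_0$ iterates of $G$ are affine on this subinterval. Hence the move takes at most $P_{(n-i-n_0)^+}$ steps.

*Second phase.* Now all coordinates follow $G$. For $i=1,\dots,n$, we lower $r_i$ to $0$. Again, the coordinates before $i$ are fixed, and those after $i$ follow $G$. This move takes at most $P_{n-i}$ steps. For $i\le n_0+1$ no move is needed, because (4.9) gives $|z_i+1/c|=a^{i-1}\nu/c\le1/(2c)$, so $r_i=0$ already. At the end, $\mathbf r=\mathbf 0$, which is the solution.

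In every move, $z_i$ is fixed and $r_i$ decreases. By (2.3), the $i$-th product decreases. Thus the path is $B$-bounded. Its number of steps is at most
$$n+2\sum_{0\le k\le n-n_0-1}P_k.$$
Since $n-n_0-1\le m+1$, the result follows from Lemma 4.6. □

## 5. Complexity bounds

We begin with Csizmadia's matrix.

**Theorem 5.1.** *Let $B\ge1$ and $100B\le\rho\le2^n$. Then*
$$n-\log_2\rho-3\le N_{-1}(n,\rho,B)\le n-\log_2\rho+1.$$

*Proof.* The lower bound is trivial for $m<4$. Otherwise, it follows from Lemmas 4.2 and 4.3.

For the upper bound, let $t\in[0,1]$ and define
$$f_1(t)=-1+t\nu,\qquad f_{i+1}=f_i+1-f_i^-,\qquad x_i=f_i^-,\qquad s_i=f_i^++(1-t)\nu.$$
These points satisfy (2.4) and lead from the starting point to the solution. Each $f_i$ increases strictly from $-1$. Hence $x_is_i\le\nu$, and each $f_i$ changes sign at most once. Only these sign changes create breakpoints. For $i\le\log_2\rho+1$, we have $f_i=-1+2^{i-1}t\nu\le0$ throughout. So the path has at most $\max\{1,n-\lfloor\log_2\rho\rfloor\}\le m+1$ steps. □

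The main result describes the matrices with $c\ge3$.

**Theorem 5.2.** *Let $c\ge3$ be an integer, let $\lambda$ and $\beta$ be as in Section 4, and let $m=n-\log_{c-1}\rho$. There is a constant $C$, depending only on $c$, such that the following statements hold for all $n$ and all $B\ge1$.*

i. *If $B\ge c$ and $\rho\le B/c^2$, then $N_c(n,\rho,B)=1$.*

ii. *If $CB\le\rho\le(c-1)^n$, then*
$$\frac1C\,\lambda^m\exp\Big(-Cm\Big(\frac B\rho\Big)^{\beta}\Big)\le N_c(n,\rho,B)\le n+C\lambda^m\exp\Big(-\frac mC\Big(\frac B\rho\Big)^{\beta}\Big).$$

iii. *If $c=3$ and $100B\le\rho\le2^n$, then $N_3(n,\rho,B)\ge2^{m/2-5}$.*

*Proof.* Statement ii follows from Lemmas 4.5 and 4.7. Statement iii is trivial for $m<4$, and otherwise follows from Lemmas 4.2 and 4.4.

For i, let $(\mathbf x^*,\mathbf s^*)$ be the solution. It satisfies (4.3) with $\mathbf r=\mathbf 0$, so $-1\le z_i\le\max\{c-2,z_1\}$. Hence $x_i^*\le c$ and $s_i^*\le\max\{c^2,\nu\}$, and one of these two numbers is zero. On the segment from the start to the solution, the $i$-th product is
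$$(1-t)^2\nu+t(1-t)(s_i^*+\nu x_i^*)\le\nu+\tfrac14\max\{c^2,c\nu\}\le\nu+\tfrac14B\nu\le B\nu.$$
Thus this segment is a $B$-bounded path. □

The next corollary identifies the worst starting ratios.

**Corollary 5.3.** *Fix an integer $c\ge3$ and $B\ge1$. As $n\to\infty$,*
$$\max_{\rho\ge2}N_c(n,\rho,B)=\Theta\big(\lambda^nn^{-4/c}\big),$$
*and every maximizing ratio is $\Theta(n^{1/\beta})$. Moreover, $N_c(n,\rho,B)=\Theta(\lambda^n\rho^{-\gamma})$ uniformly for $n^{1/\beta}\le\rho\le(c-1)^{n/2}$.*

*Proof.* We have $\lambda^m=\lambda^n\rho^{-\gamma}$ and $\gamma/\beta=4/c$. For $n^{1/\beta}\le\rho\le a^{n/2}$, we have $m(B/\rho)^\beta\le B^\beta$ and $n=O(\lambda^m)$. Theorem 5.2 therefore gives the last assertion. The choice $\rho=n^{1/\beta}$ gives the lower bound on the maximum.

For the upper bound, we use $N_c(n,\rho,B)\le N_c(n,\rho,1)$ and Lemma 4.7. If $\rho>a^{n/2}$, the resulting bound is $O(\lambda^{n/2})$. If $2\le\rho\le a^{n/2}$ and $\rho=tn^{1/\beta}$, then $m\ge n/2$, and
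$$N_c(n,\rho,B)\le n+C\lambda^nn^{-4/c}\cdot t^{-\gamma}\exp\big(-t^{-\beta}/(2C)\big).$$
The factor depending on $t$ is bounded, and it tends to zero both as $t\to0$ and as $t\to\infty$. This proves the upper bound and the assertion on the maximizers. □

For $c=3$, we have $\lambda=(1+\sqrt5)/2$, $\gamma=0.694\ldots$, $\beta=0.520\ldots$ and $1/\beta=1.92\ldots$. This case also limits the possible dependence on the handicap.

**Corollary 5.4.** *Let $M=M_3$, $\mathbf x^0=n^3\mathbf e$, $\mathbf s^0=\mathbf e$ and $\mathbf q=\mathbf s^0-M\mathbf x^0$. Every path that reaches $\mathbf x^T\mathbf s\le1$ without ever exceeding the initial gap has $\Omega(\lambda^nn^{-3\gamma})$ steps. In particular, its number of steps is not bounded by $\hat\kappa(M)^{1/3}$ times a polynomial in the input length.*

*Proof.* The path is $n$-bounded, and its last point is accurate for $n\ge3$. For large $n$, apply Theorem 5.2 with $B=n$ and $\rho=n^3$, noting that $m(B/\rho)^\beta\le n^{1-2\beta}\le1$. The last assertion follows from Lemma 2.1 and $\lambda>4^{1/3}$, since the data are integers with $O(\log n)$ bits. □

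Thus the logarithmic dependence on the handicap discussed in [15] cannot be achieved by such paths from an arbitrary central starting point.

## 6. Consequences for the numerical test problems

The largest iteration counts in [13, Table 4] belong to random starting points with
$$\mathbf x^0\in[9900,11000]^n,\qquad\mathbf s^0\in(0,100]^n,\tag{6.1}$$
and to the stopping criterion $\mathbf x^T\mathbf s\le10^{-5}$. We give explicit bounds for these data under uniform sampling.

**Theorem 6.1.** *Let $n\ge20$ and $c\in\{-1,3\}$. Let $(\mathbf x^0,\mathbf s^0)$ be uniformly distributed in the box (6.1), and let $\mathbf q=\mathbf s^0-M_c\mathbf x^0$. With probability at least $0.999$, every $1$-bounded path that reaches $\mathbf x^T\mathbf s\le10^{-5}$ has at least $n-19$ steps if $c=-1$, and at least $2^{\lfloor n/2\rfloor-12}$ steps if $c=3$.*

*Proof.* Divide all vectors by $10^4$. Then (4.1) holds, and the last point satisfies $\mathbf x^T\mathbf s\le10^{-13}$. By Lemmas 4.3 and 4.4, it suffices to have $u_k\ge0$ at this point for some $k\le20$.

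Suppose that $u_1,\dots,u_{20}<0$ there. Then $s_j\le\sqrt{10^{-13}}$ for $j\le20$. By (2.2), $y_j=(1-c)y_{j-1}+s_j-s_j^0$, and hence
$$S:=\sum_{j=1}^{19}(1-c)^{1-j}s_j^0=\sum_{j=1}^{19}(1-c)^{1-j}s_j-2^{-18}y_{19}.$$
If $c=-1$, then $S>0$, and $u_{20}<0$ gives $-y_{19}<1.1$. If $c=3$, then $u_{20}<0$ gives $3y_{19}<1.1$, while $3y_{19}\ge-2x_{19}^0-s_{19}^0\ge-2.21$. In both cases,
$$|S|\le2\sqrt{10^{-13}}+1.1\cdot2^{-18}<5\cdot10^{-6}.$$
This condition involves only the starting point. Given the other coordinates, it confines $s_1^0$ to an interval of length $10^{-5}$. Since $s_1^0$ is uniform on $(0,0.01]$, the condition has probability at most $10^{-3}$. □

Take $n=100$, and recall that an iteration of Algorithm 2 consists of two steps. Table 1 compares the bounds with the average reported in [13]. Each bound holds with probability at least $0.999$, simultaneously for all AET functions covered by Lemma 3.1 ii.

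| Matrix | $1+4\hat\kappa$ | Proved lower bound on iterations | Reported average for $t^2-t+\sqrt t$ |
|---|---|---|---|
| $M_{-1}$ | $4^{97}$ | $41$ | $377.7$ |
| $M_3$ | between $9\cdot4^{97}$ and $16\cdot4^{97}$ | $2^{37}>10^{11}$ | not tested |

Table 1. Algorithm 2 on problems of size $100$ with starting points from (6.1).

On Csizmadia's matrix, the reported average is therefore within a factor of ten of the lower bound for all of these AET functions.

## 7. Conclusion

We studied feasible polygonal paths with bounded complementarity products on Csizmadia-type LCPs. For Csizmadia's matrix and $100B\le\rho\le2^n$, the least number of steps is $n-\log_2\rho+O(1)$. For fixed $B$ and an integer $c\ge3$, its maximum over $\rho\ge2$ is $\Theta(\lambda^nn^{-4/c})$, and the worst ratios have order $n^{1/\beta}$. The matrices $M_{-1}$ and $M_3$ have handicaps of the same order. Hence the small iteration counts observed in [13] do not extend to other matrices with that handicap, even for the same starting points.

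Three questions remain open. The first is the behaviour of $N_c$ between $\rho=B/c^2$ and $\rho=CB$, where the exponential growth begins. The second is whether a PC IPA with some AET function attains the upper bound of Theorem 5.2 up to a polynomial factor. The third is whether a direction with unbounded $\mathbf p_\varphi$, such as that of $\varphi(t)=t$, can escape the lower bounds by letting some products grow temporarily.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, Log-barrier interior point methods are not strongly polynomial, SIAM J. Appl. Algebra Geom. 2 (2018) 140-178.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L.A. Végh, Interior point methods are not worse than Simplex, arXiv:2206.08810.

[3] X. Allamigeon, S. Gaubert, and N. Vandame, No self-concordant barrier interior point method is strongly polynomial, arXiv:2201.02186.

[4] Zs. Darvay, New interior point algorithms in linear programming, Adv. Model. Optim. 5 (2003) 51-92.

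[5] Zs. Darvay, T. Illés, J. Povh, and P.R. Rigó, Feasible corrector-predictor interior-point algorithm for $P_*(\kappa)$-linear complementarity problems based on a new search direction, SIAM J. Optim. 30 (2020) 2628-2658.

[6] E. de Klerk and M. E.-Nagy, On the complexity of computing the handicap of a sufficient matrix, Math. Program. 129 (2011) 383-402.

[7] A. Deza, E. Nematollahi, and T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, Math. Program. 113 (2008) 1-14.

[8] M. E.-Nagy, T. Illés, J. Povh, A. Varga, and J. Žerovnik, Sufficient matrices: properties, generating and testing, J. Optim. Theory Appl. (2023), https://doi.org/10.1007/s10957-023-02280-7.

[9] M. E.-Nagy and A. Varga, A new Ai–Zhang type interior point algorithm for sufficient linear complementarity problems, J. Optim. Theory Appl., published online in 2022.

[10] M. E.-Nagy and L.A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701.

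[11] L.J. Guibas and A.M. Odlyzko, String overlaps, pattern matching, and nontransitive games, J. Combin. Theory Ser. A 30 (1981) 183-208.

[12] F. Hofbauer, On intrinsic ergodicity of piecewise monotonic transformations with positive entropy, Israel J. Math. 34 (1979) 213-237.

[13] T. Illés, P.R. Rigó, and R. Török, New predictor-corrector interior-point algorithm with AET function having inflection points, Commun. Optim. Theory 2024 (2024) 11.

[14] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, Lecture Notes in Computer Science 538, Springer, Berlin, 1991.

[15] H. Ma, L.A. Végh, and A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815.

[16] J. Milnor and C. Tresser, On entropy and monotonicity for real cubic maps, Comm. Math. Phys. 209 (2000) 123-178.

[17] M. Misiurewicz and W. Szlenk, Entropy of piecewise monotone mappings, Studia Math. 67 (1980) 45-63.

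[18] K.G. Murty, Computational complexity of complementary pivot methods, Math. Program. Study 7 (1978) 61-73.
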